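\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lf}{left}
\DeclareMathOperator{\rf}{right}

\title{Dedicated Path Protection under Continuity and Contiguity
  Constraints in Undirected Networks with Few Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The generic Dijkstra algorithm routes one path under the resource
  continuity and contiguity constraints.  A protected connection needs
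  two disjoint paths, each with its own interval of units, and finding
  them is NP-hard.  We show that in undirected networks with no limit
  on path length, the hardness is confined to the places where the
  paths can cross.  Given a network with $m$ edges, $U$ units,
  polynomially bounded nonnegative integer costs and a drawing with
  $c$ crossings, we find a cheapest node-disjoint pair in time $5^c
  U^2 (m + c)^{1 + o(1)}$.  For a link-disjoint pair the bound is
  multiplied by $3^q$, where $q$ counts the vertices of degree at
  least four.  The algorithm orients the paths by a checkerboard
  coloring of the faces, which turns disjointness into difference
  constraints.  Under the Satisfiability Hypothesis, neither $c$ nor
  $q$ in the exponent can be replaced by a smaller power of itself.  A
  smaller power of $U$, even for planar networks, would beat
  exhaustive search for CNF satisfiability by an exponential factor.
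\end{abstract}

\section{Introduction}

The Suurballe algorithm finds a cheapest pair of disjoint paths
between two vertices \cite{suurballe}.  Dedicated path protection
needs such a pair: one path carries the traffic, and the other takes
over after a failure.  The algorithm depends on the two paths being
free to exchange their parts, and in optical networks they are not.

In those networks an edge offers some of the \emph{units} $\Omega =
[0, U)$.  A path has to use the same units on all of its edges (the
\emph{continuity} constraint), and these units have to form an
interval (the \emph{contiguity} constraint).  Szcześniak,
Woźna-Szcześniak and Olszewski proved that the generic Dijkstra
algorithm solves the problem for a single path, and named the
Suurballe algorithm as a candidate for a similar generalization
\cite{generic}.

The obstacle is that the two paths may use different intervals, and so
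see different subgraphs.  In general graphs it is NP-complete even to
tell whether a pair exists \cite{andersen}.  Transport networks,
however, are laid on the ground, and are commonly modeled by planar
graphs \cite{ddpp}.  We therefore ask how the complexity of the
problem grows as a network departs from planarity.

Our main contribution is an exact algorithm for undirected networks
with additive costs and unlimited path length.  For $m$ edges with
integer costs between $0$ and $C$, and a given drawing with $c$
crossings, its running time is
\begin{equation}
  5^c \, 3^q \, U^2 \, (m + c)^{1 + o(1)} \log C.
  \label{e:time}
\end{equation}
Here $q$ is the number of intermediate vertices the paths may share.
For node-disjoint paths $q = 0$, and for link-disjoint paths only the
vertices of degree at least four count.  Thus the problem is
fixed-parameter tractable in $c + q$, and polynomial whenever $c + q =
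O(\log m)$.  The algorithm also works when each path has an arbitrary
nonnegative cost function of its own.

We also show, under two hypotheses on satisfiability, that
(\ref{e:time}) leaves little room for improvement.  Problems on nearly
planar graphs often admit a square root in the exponent.  This one
does not: time $2^{O(c^{1 - \varepsilon})} m^{O(1)}$ is ruled out even
for two units, and likewise for $q$.  The factor $U^2$ cannot be
lowered to $U^{2 - \varepsilon}$ even when $c = q = 0$.

\section{Related works}

In \cite{ddpp}, the generic Dijkstra algorithm was run on pairs of
vertices to find link-disjoint paths, and in \cite{tractable} it was
argued that this solves the problem in polynomial time when the path
length is unlimited.  Unless $\mathrm{P} = \mathrm{NP}$, that cannot
hold for all networks: an algorithm that returns a cheapest pair also
decides whether a pair exists, which is the NP-complete problem of
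\cite{andersen}.  The difficulty is that a label does not record the
edges already used, although they determine how the pair can be
extended.  Our algorithm does not extend labels.  A limit on the path
length is a separate source of hardness \cite{itai}, which we do not
address.

Once the two intervals are chosen, we face the problem of two disjoint
paths with different path costs, which is NP-hard in general graphs
\cite{li}.  Polynomial algorithms for disjoint paths of minimal total
cost assume one cost function common to all paths.  This is so in
\cite{suurballe}, in the planar algorithm of Colin de Verdière and
Schrijver \cite{twoface}, and in the recent algorithm for any fixed
number of terminal pairs in undirected graphs \cite{zhao}.  Guo and
Shen minimize the cost of only the shorter of two node-disjoint paths
in a planar graph \cite{guo}.

The closest earlier result is Schrijver's algorithm for a fixed number
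of node-disjoint paths in a planar digraph, where each path can be
confined to its own subgraph \cite{schrijver}.  Combined with guessing
how the pair passes the crossings, it decides whether a node-disjoint
pair exists, in polynomial time whose degree grows with $c$.  It does
not minimize cost.  We know of no published polynomial algorithm for
the cheapest pair even for $c = 0$.

We use several known ideas.  Planar flows are described by face
potentials in \cite{hassin, khuller}, and with costs in \cite{kaplan}.
Disjointness is expressed by constraints on face potentials in
\cite{schrijver}, and, for regional failures, in \cite{dateline}.
Ordered surfaces with separate costs are found by one minimum cut in
image segmentation \cite{surfaces}.  Convex costs under difference
constraints are minimized by flow duality \cite{ahuja}.  The new step
is the checkerboard orientation, which keeps two potentials ordered
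although the paths cross.

Our first lower bound starts from the tiling problem of Marx
\cite{marx}.  The idea of spending a graph of large size to encode
many bits with a small parameter comes from the lower bound for planar
Steiner trees \cite{mpp}.  Our second lower bound uses the
split-and-list reduction of Williams \cite{williams}.

\section{Preliminaries and terminology}

\subsection{Network model}

A network is a connected undirected multigraph $G = (V, E)$ with $m$
edges and no loops.  An undirected edge models a link on which a
connection takes the same units in both directions, as in the
simulations of \cite{ddpp}.  Edge $e$ has available units $\AU(e)
\subseteq \Omega$ and an integer cost $0 \le \cost(e) \le C$, where $C
\ge 2$.  The cost of a path is the sum of the costs of its edges.

Following \cite{generic}, an interval of units is a \emph{resource
interval} (RI).  A path \emph{supports} RI $r$ if $r \subseteq \AU(e)$
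for each of its edges $e$.

We fix a source $s$, a target $t \ne s$, and a set $Q \subseteq V
\setminus \{s, t\}$ of $q$ \emph{shareable} vertices.

\begin{definition}[Disjoint pair]
  A disjoint pair consists of two simple paths $p_1, p_2$ from $s$ to
  $t$ that have no common edge, and no common vertex outside $Q \cup
  \{s, t\}$.
\end{definition}

With $Q = \emptyset$ we get the node-disjoint pairs.  If $Q$ consists
of the vertices of degree at least four other than $s$ and $t$, we get
the link-disjoint pairs, because two such paths use four edges at a
common inner vertex.  In a network of maximum degree three, the two
notions coincide.

\subsection{Drawing}

The network is drawn in the plane.  No edge crosses itself or passes
through a vertex.  Apart from their ends, edges meet only at $c$
\emph{crossings}, at each of which exactly two edges cross.  If no
drawing is given, finding one with the fewest crossings is itself
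fixed-parameter tractable \cite{grohe}.

By putting a vertex at every crossing we get a connected plane graph
$H$, and we assume the drawing is given in this form.  We call the $m
+ 2c$ edges of $H$ \emph{segments}.  A \emph{dart} $d$ is a segment
with a direction, $\bar d$ is its reverse, and $\lf(d)$ and $\rf(d)$
are the faces on its two sides.

The \emph{star} of a vertex of $H$ lists the darts $d_1, \dots, d_k$
that leave it, in counterclockwise order.  In the star of a crossing,
$d_1$ and $d_3$ belong to one edge of $G$, and $d_2$ and $d_4$ to the
other.

\subsection{Flows and potentials}

A \emph{flow} $x$ assigns an integer to every dart, with $x(\bar d) =
-x(d)$.  Its \emph{charge} $\partial x(v)$ at vertex $v$ is the sum of
$x$ over the star of $v$.  The charges of a flow sum to zero.
Conversely, any integers $b(v)$ that sum to zero are the charges of a
flow on a spanning tree of $H$, which can be found in linear time.

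A \emph{potential} $\alpha$ assigns an integer to every face.  It
defines the flow
\begin{equation}
  \delta\alpha(d) = \alpha(\lf(d)) - \alpha(\rf(d)).
\end{equation}
We use the standard fact that face boundaries generate the cycle space
of a connected plane graph, both over the integers and modulo two.

\begin{proposition}
  (a) A flow has all charges zero if and only if it equals
  $\delta\alpha$ for some potential $\alpha$.  (b) If every vertex of
  $H$ has even degree in a set $S$ of segments, then there is a
  potential $\chi$ with values in $\{0, 1\}$ such that $\delta\chi$ is
  nonzero exactly on $S$.
  \label{p:planar}
\end{proposition}

\section{Checkerboard orientation}

We describe the two paths by two flows $x$ and $y$ that have
\emph{equal charges}.  If $z$ is any fixed flow with these charges,
then by Proposition \ref{p:planar}(a) there are potentials $\alpha$
and $\beta$ such that
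\begin{equation}
  x = z + \delta\alpha, \qquad y = z + \delta\beta.
  \label{e:flows}
\end{equation}
We first express disjointness in terms of $\alpha$ and $\beta$, and
then find the charges that need to be considered.

\subsection{Gates}

A \emph{gate} is either a single dart, or the star of a vertex in $V
\setminus (Q \cup \{s, t\})$.  At most one path of a disjoint pair
uses the segments of a gate.

A gate $d_1, \dots, d_k$ has faces $f_0, \dots, f_k$, not necessarily
distinct, with $f_{j - 1} = \rf(d_j)$ and $f_j = \lf(d_j)$.  For $0
\le j \le k$ we define its \emph{heights} as
\begin{equation}
  \begin{split}
    A_j &= \alpha(f_j) + z(d_1) + \dots + z(d_j),\\
    B_j &= \beta(f_j) + z(d_1) + \dots + z(d_j).
  \end{split}
  \label{e:heights}
\end{equation}
By (\ref{e:flows}), $A_j - A_{j - 1} = x(d_j)$ and $B_j - B_{j - 1} =
y(d_j)$.

\begin{definition}[Interlacing]
  A gate is interlaced if
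  \begin{equation}
    0 \le A_i - B_j \le 1 \quad \text{for all } 0 \le i, j \le k.
    \label{e:interlace}
  \end{equation}
\end{definition}

\begin{lemma}
  (a) On an interlaced gate, one of $x$ and $y$ vanishes, and the
  other has values in $\{-1, 0, 1\}$.  (b) If $\alpha - \beta$ has
  values in $\{0, 1\}$, and one of $x$ and $y$ vanishes on a gate,
  then the gate is interlaced.
  \label{l:gate}
\end{lemma}

\begin{proof}
  (a) By (\ref{e:interlace}), $\max A - \min B \le 1$ and $\max B -
  \min A \le 0$.  Adding these gives
  \begin{equation*}
    (\max A - \min A) + (\max B - \min B) \le 1.
  \end{equation*}
  Both terms are nonnegative integers, so one of the sequences is
  constant, and the other varies by at most one.

  (b) If $y$ vanishes, then $B$ is constant, and $A_i - B_j = A_i -
  B_i = \alpha(f_i) - \beta(f_i)$.  If $x$ vanishes, then $A$ is
  constant, and $A_i - B_j = \alpha(f_j) - \beta(f_j)$.
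\end{proof}

\subsection{Patterns}

A path must not turn at a crossing.  To enforce that, we give a
crossing $v$ with star $d_1, \dots, d_4$ one of five \emph{states}.
In the two \emph{idle} states, one for each $i \in \{1, 2\}$, we set
$b(v) = 0$ and require
\begin{equation}
  x(d_i) = x(d_{i + 2}) = y(d_i) = y(d_{i + 2}) = 0.
  \label{e:idle}
\end{equation}
In the three \emph{busy} states, one for each $b(v) \in \{-2, 0, 2\}$,
we require
\begin{equation}
  \begin{split}
    x(d_1) + x(d_2) = x(d_2) + x(d_3) &= b(v)/2,\\
    y(d_1) + y(d_2) = y(d_2) + y(d_3) &= b(v)/2.
  \end{split}
  \label{e:busy}
\end{equation}

\begin{definition}[Pattern]
  A pattern chooses a state for every crossing, and a number $b(v) \in
  \{-2, 0, 2\}$ for every $v \in Q$.  We complete $b$ with $b(s) = 1$,
  with $b(v) = 0$ for $v \in V \setminus (Q \cup \{s, t\})$, and with
  the value $b(t)$ that makes $b$ sum to zero.  Flows $x, y$
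  \emph{follow} the pattern if $\partial x = \partial y = b$ and the
  equations of the chosen states hold.
\end{definition}

There are $5^c 3^q$ patterns.  In each of them, $b$ is odd exactly at
$s$ and $t$.

\begin{lemma}
  If $x, y$ follow a pattern, then $|x|$ is the same on all segments
  of an edge of $G$, and so is $|y|$.
  \label{l:straight}
\end{lemma}

\begin{proof}
  It suffices to compare opposite darts at a crossing $v$.  In an idle
  state, $x$ vanishes on two opposite darts, and its other two values
  sum to $b(v) = 0$.  In a busy state, (\ref{e:busy}) gives $x(d_1) =
  x(d_3)$.  Furthermore, $x(d_3) + x(d_4) = b(v) - b(v)/2 = x(d_2) +
  x(d_3)$, and so $x(d_4) = x(d_2)$.  The same holds for $y$.
\end{proof}

\subsection{Orienting a pair}

The next lemma is the core of the algorithm.  We color the regions
into which the two paths cut the plane alternately with 0 and 1.  We
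direct every segment of $p_1$ so that color 1 is on its left, and
every segment of $p_2$ so that color 1 is on its right.  These
directions need not agree with the direction of travel.

\begin{lemma}[Checkerboard orientation]
  For every disjoint pair $p_1, p_2$ there are flows $x, y$ and a
  potential $\chi$ with values in $\{0, 1\}$ such that:
  \begin{enumerate}
  \item $|x|$ is 1 on the segments of $p_1$ and 0 elsewhere, and
    likewise $|y|$ for $p_2$,
  \item $x - y = \delta\chi$,
  \item $x, y$ follow a pattern, in which $b(v) = 0$ unless $v$ lies
    on both paths.
  \end{enumerate}
  \label{l:checkerboard}
\end{lemma}

\begin{proof}
  Let $S_i$ be the set of segments of $p_i$.  The two sets are
  disjoint, and each has odd degree exactly at $s$ and $t$.  Hence all
  degrees in $S_1 \cup S_2$ are even, and Proposition
  \ref{p:planar}(b) gives $\chi$.  Let $x = \delta\chi$ on $S_1$, let
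  $y = -\delta\chi$ on $S_2$, and let both be zero elsewhere.  Claims
  1 and 2 hold.

  Since $\delta\chi$ has zero charges, $\partial x = \partial y$.  We
  call this function $b$.  If $v$ does not lie on both paths, one of
  the flows vanishes on its star, and so $b(v) = 0$.  This covers all
  vertices of $V \setminus (Q \cup \{s, t\})$.  At $v \in Q$, path
  $p_1$ has zero or two segments, and so $b(v) \in \{-2, 0, 2\}$.  At
  $s$ it has one, and so $b(s) = \pm 1$.  Replacing $\chi$ with $1 -
  \chi$ negates both flows, so we can assume $b(s) = 1$.  The value
  $b(t)$ is as required because charges sum to zero.

  It remains to find a state for a crossing $v$.  If one of its two
  edges is used by neither path, then (\ref{e:idle}) holds for that
  edge.  The other edge is used by at most one path, so $b(v) = 0$,
  and an idle state applies.

  Otherwise both edges are used, by the same path or by different
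  ones.  Then $\chi$ alternates around $v$, and $\delta\chi$ has
  values $\eta, -\eta, \eta, -\eta$ on $d_1, \dots, d_4$, where $\eta
  = \pm 1$.  Opposite darts belong to the same path.  Therefore
  $x(d_1) = x(d_3) \in \{0, \eta\}$ and $x(d_2) = x(d_4) \in \{0,
  -\eta\}$.  It follows that $b(v) = 2(x(d_1) + x(d_2)) \in \{-2, 0,
  2\}$, and that $x$ satisfies (\ref{e:busy}).  Flow $y$ is also equal
  on opposite darts and has charge $b(v)$, so it satisfies
  (\ref{e:busy}) too.
\end{proof}

\section{Problem statement}

\noindent{}Given:

\begin{itemize}
\item an undirected network $G$ with functions $\cost$ and $\AU$,
\item a drawing of $G$ with $c$ crossings,
\item vertices $s$ and $t$, and the set $Q$ of shareable vertices,
\item the number $w \ge 1$ of units the connection needs.
\end{itemize}

\noindent{}Find:

\begin{itemize}
\item a disjoint pair $p_1, p_2$ and RIs $r_1, r_2$ of $w$ units each,
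  such that $p_i$ supports $r_i$ and $\cost(p_1) + \cost(p_2)$ is
  minimal, or report that none exists.
\end{itemize}

\subsection{The program of a pattern}

For fixed $r_1$ and $r_2$, we define a separate cost for each path:
\begin{equation}
  \kappa_i(e) =
  \begin{cases}
    \cost(e) & \text{if } r_i \subseteq \AU(e),\\
    \infty & \text{otherwise.}
  \end{cases}
  \label{e:kappa}
\end{equation}
We then look for a disjoint pair of minimal finite cost $\kappa_1(p_1)
+ \kappa_2(p_2)$.  In what follows, $\kappa_1$ and $\kappa_2$ can be
any functions from $E$ to $\{0, \dots, C\} \cup \{\infty\}$.

For every edge $e$ we fix a dart $d_e$ on one of its segments.  For a
pattern we fix a flow $z$ with charges $b$.  The \emph{program} of the
pattern has the potentials $\alpha$ and $\beta$ as its integer
variables, with $x$ and $y$ given by (\ref{e:flows}).  It minimizes
\begin{equation}
  \sum_{e \in E} \bigl(\kappa_1(e) |x(d_e)| +
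  \kappa_2(e) |y(d_e)|\bigr),
  \label{e:objective}
\end{equation}
where $\infty \cdot 0 = 0$, subject to these constraints:

\begin{itemize}
\item[C1.] every gate is interlaced,
\item[C2.] every crossing satisfies the equations of its state,
\item[C3.] $x(d_e) = 0$ if $\kappa_1(e) = \infty$, and $y(d_e) = 0$ if
  $\kappa_2(e) = \infty$.
\end{itemize}

\subsection{The algorithm}

Algorithm \ref{a:main} tries every pair of RIs, and Algorithm
\ref{a:pair} tries every pattern.  We show in Section
\ref{s:tractability} how to solve a program.

\begin{algorithm}
  \caption{Protected routing\\
    In: drawn network $G$, $s$, $t$, $Q$, $w$\\
    Out: a cheapest disjoint pair and its RIs}
  \label{a:main}
  \begin{algorithmic}
    \FORALL{RIs $r_1, r_2 \subseteq \Omega$ of $w$ units}
    \STATE compute $\kappa_1, \kappa_2$ by (\ref{e:kappa})
    \STATE record the result of $\text{pair}(\kappa_1, \kappa_2)$, if
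    any, with $r_1, r_2$
    \ENDFOR
    \RETURN the cheapest record, or ``none''
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}
  \caption{pair\\
    In: cost functions $\kappa_1, \kappa_2$\\
    Out: a disjoint pair of minimal finite cost}
  \label{a:pair}
  \begin{algorithmic}
    \FORALL{patterns}
    \IF{the program of the pattern is feasible}
    \STATE let $x, y$ be the flows of an optimal solution
    \STATE $E_1 = \{e : x(d_e) \ne 0\}$, $E_2 = \{e : y(d_e) \ne 0\}$
    \STATE record simple paths $p_i \subseteq E_i$ from $s$ to $t$
    \ENDIF
    \ENDFOR
    \RETURN the cheapest recorded pair, or ``none''
  \end{algorithmic}
\end{algorithm}

\section{Correctness}

\subsection{Intuition}

Disjointness is a disjunction: wherever two paths run close, one of
them has to stay on the left or on the right of the other.  If neither
path has a crossing with itself or with the other, they bound one
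region, and the choice is the same everywhere.  The disjunction then
becomes the linear condition (\ref{e:interlace}).

Now let the paths cross once, as in Fig.~\ref{f:eight}.  If both were
directed from $s$ to $t$, the difference $\alpha - \beta$ would be $1$
in one lobe and $-1$ in the other.  We do not know the lobes in
advance, and so we would not know which inequality to impose on a
gate.

The checkerboard orientation reverses both paths beyond the crossing,
and makes the difference $1$ in both lobes.  The same inequality now
holds at every gate, and all we have to guess is the charge at the
crossing.  The reversal is harmless in an undirected network, where a
set of edges with odd degree exactly at $s$ and $t$ always contains a
path between them.

\begin{figure}
  \centering
  \begin{tikzpicture}[>=stealth, thick]
    \node[circle, draw] (s) at (0, 0) {$s$};
    \node[circle, draw] (v) at (3, 0) {$v$};
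    \node[circle, draw] (t) at (6, 0) {$t$};
    \draw[->] (s) to[bend right = 45] (v);
    \draw[->] (t) to[bend right = 45] (v);
    \draw[->, dashed] (s) to[bend left = 45] (v);
    \draw[->, dashed] (t) to[bend left = 45] (v);
    \node at (1.5, 0) {$\chi = 1$};
    \node at (4.5, 0) {$\chi = 1$};
    \node at (3, 0.95) {$\chi = 0$};
  \end{tikzpicture}
  \caption{The checkerboard orientation of $p_1$ (solid) and $p_2$
    (dashed).  Both flows have charge $1$ at $s$ and $t$, and $-2$ at
    $v$.}
  \label{f:eight}
\end{figure}

\subsection{Proof}

\begin{theorem}
  For a drawn undirected network, Algorithm \ref{a:pair} returns a
  disjoint pair of minimal finite cost $\kappa_1(p_1) + \kappa_2(p_2)$
  if there is one, and ``none'' otherwise.  Consequently, Algorithm
  \ref{a:main} solves the stated problem.
  \label{t:correct}
\end{theorem}

\begin{proof}
  We show that a feasible solution of a program yields a pair of no
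  greater cost, and that every pair is a feasible solution of some
  program.

  \textbf{From a solution to a pair.}  Take a feasible solution.  By
  (\ref{e:flows}) and C2, flows $x, y$ follow the pattern.  Every dart
  is a gate, so by Lemma \ref{l:gate}(a) and Lemma \ref{l:straight},
  $|x|$ is 1 on all segments of the edges in $E_1$, and 0 elsewhere.
  The degree of $v \in V$ in $E_1$ therefore has the parity of $b(v)$,
  and is odd exactly at $s$ and $t$.  Every component of a graph has
  an even number of vertices of odd degree, so $E_1$ contains a simple
  path $p_1$ from $s$ to $t$.  Likewise, $E_2$ contains $p_2$.

  By Lemma \ref{l:gate}(a), $E_1$ and $E_2$ have no common edge, and
  no vertex outside $Q \cup \{s, t\}$ is incident with both.  Hence
  $p_1, p_2$ is a disjoint pair.  Its cost is finite by C3, and is at
  most (\ref{e:objective}) because costs are nonnegative.

  \textbf{From a pair to a solution.}  Take a disjoint pair of finite
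  cost.  Lemma \ref{l:checkerboard} gives $x$, $y$, $\chi$ and a
  pattern.  For the flow $z$ of that pattern, $x - z$ has zero
  charges, so $x = z + \delta\alpha$ for some potential $\alpha$.  Let
  $\beta = \alpha - \chi$.  Then $y = x - \delta\chi = z +
  \delta\beta$, and $\alpha - \beta$ has values in $\{0, 1\}$.

  Since the pair is disjoint, one of the flows vanishes on each gate,
  and C1 holds by Lemma \ref{l:gate}(b).  C2 holds because the flows
  follow the pattern, and C3 because the cost is finite.  The value of
  (\ref{e:objective}) is the cost of the pair.

  \textbf{The RIs.}  By (\ref{e:kappa}), $\kappa_i(p_i)$ is finite
  exactly when $p_i$ supports $r_i$, and then it equals $\cost(p_i)$.
  Algorithm \ref{a:main} tries all $r_1, r_2$.
\end{proof}

\section{Tractability}
\label{s:tractability}

\subsection{Running time}

We rely on Theorem 1.1 of \cite{mcf}: in a graph with $n$ arcs,
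integer demands and capacities at most $W_1$, and integer costs at
most $W_2$ in absolute value, a minimum-cost flow can be computed
deterministically in time $n^{1 + o(1)} \log W_1 \log W_2$.

\begin{lemma}
  A program can be solved, or found infeasible, in time $(m + c)^{1 +
    o(1)} \log C$.
  \label{l:solve}
\end{lemma}

\begin{proof}
  \textbf{Difference constraints.}  A gate is interlaced if and only
  if there are integers $\mu$ and $\nu$ with
  \begin{equation*}
    B_j \le \mu \le A_j, \quad A_j - 1 \le \nu \le B_j
    \quad \text{for all } j.
  \end{equation*}
  We add these two variables for every gate.  By (\ref{e:heights}),
  each of these inequalities bounds a difference of two variables by
  an integer.  The value $x(d)$ is a constant plus a difference of two
  variables.  So is $x(d_j) + x(d_{j + 1})$ for consecutive darts of a
  star, because the potential of the face between them cancels.  The
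  same holds for $y$.

  Thus, writing $\pi$ for the vector of all variables, C1--C3 are $O(m
  + c)$ inequalities $\pi_j - \pi_i \le \gamma$.  Since $|\xi| =
  \max(0, \xi) + \max(0, -\xi)$, the objective is a sum of $O(m)$
  terms $u \max(0, \pi_j - \pi_i - \gamma)$ with $0 \le u \le C$.
  With $z$ chosen on a spanning tree, every $|\gamma|$ is polynomial
  in $m + c$.

  We replace each inequality with such a term too, with $u = \Lambda =
  2mC + 1$.  Let $\Phi(\pi)$ be the sum of all terms.  A feasible
  $\pi$ has $|x|, |y| \le 1$, so $\Phi(\pi)$ equals its objective and
  is less than $\Lambda$.  An infeasible integer $\pi$ has $\Phi(\pi)
  \ge \Lambda$.  It suffices to minimize $\Phi$ over the integers.

  \textbf{Duality.}  We build a digraph whose nodes are the variables.
  Each term gives an arc $a$ from $i$ to $j$ with capacity $u_a$ and
  cost $\gamma_a$, and we write $\tau_a = \pi_j - \pi_i - \gamma_a$.
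  Let $\varphi$ be a minimum-cost circulation.  For every $\pi$,
  \begin{equation}
    \Phi(\pi) \ge \sum_a \varphi_a \tau_a =
    -\sum_a \varphi_a \gamma_a.
    \label{e:duality}
  \end{equation}
  The residual graph of $\varphi$ has no negative cycle.  We add to it
  a root with an arc of cost zero to every node, and let $\pi$ be the
  distances from the root, which are integers.  Then $\tau_a > 0$
  implies $\varphi_a = u_a$, and $\tau_a < 0$ implies $\varphi_a = 0$.
  So (\ref{e:duality}) holds with equality, and $\pi$ is optimal.

  \textbf{Distances.}  In the residual graph with the root, we set
  every capacity to the number of nodes, and send one unit from the
  root to every node at minimum cost.  Any such flow costs the sum of
  the distances plus its nonnegative reduced cost, and a shortest-path
  tree has reduced cost zero.  Hence an optimal flow uses only arcs of
  reduced cost zero.  These arcs reach every node from the root, so a
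  graph search along them gives the distances.  In all, we call the
  algorithm of \cite{mcf} twice.
\end{proof}

\begin{theorem}
  In an undirected network with integer costs between $0$ and $C$, a
  given drawing with $c$ crossings, and $q$ shareable vertices, the
  stated problem can be solved deterministically in time $5^c 3^q U^2
  (m + c)^{1 + o(1)} \log C$.  For two given cost functions $\kappa_1,
  \kappa_2$, the bound holds without the factor $U^2$.
  \label{t:time}
\end{theorem}

\begin{proof}
  We tabulate in time $O(mU)$ which RIs of $w$ units are available on
  which edges.  There are at most $U^2$ pairs of RIs, and $5^c 3^q$
  patterns.  Theorem \ref{t:correct} and Lemma \ref{l:solve} complete
  the proof.
\end{proof}

\subsection{Two variants}

A network can have many vertices of degree four while a cheapest
link-disjoint pair shares few of them.  Then few patterns are needed.

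\begin{corollary}
  For any $h \ge 0$, in time (\ref{e:time}) with $3^q$ replaced by
  $(2q + 1)^h$, we can find a solution that costs no more than every
  solution whose paths share at most $h$ vertices of $Q$, provided one
  of the latter exists.
\end{corollary}

\begin{proof}
  By claim 3 of Lemma \ref{l:checkerboard}, it suffices to try the
  patterns in which $b$ is nonzero on at most $h$ vertices of $Q$.
  There are at most $5^c (2q + 1)^h$ of them.
\end{proof}

When $c = q = 0$, no part of a path is reversed, and so edges can be
directed, as they are in \cite{generic}.

\begin{corollary}
  In a planar directed network, the problem for node-disjoint directed
  paths can be solved in time $U^2 m^{1 + o(1)} \log C$.
\end{corollary}

\begin{proof}
  There is one pattern, with $b(s) = 1$, $b(t) = -1$, and $b = 0$
  elsewhere.  We choose $d_e$ in the direction of $e$, and add the
  difference constraints $x(d_e) \ge 0$ and $y(d_e) \ge 0$.  Feasible
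  $x$ and $y$ are now unit flows from $s$ to $t$, so they contain
  directed paths.  Conversely, the flows of Lemma \ref{l:checkerboard}
  have charge 1 at $s$ and 0 at the inner vertices of their paths.
  They therefore run from $s$ to $t$, and meet the added constraints.
\end{proof}

\section{Intractability}

Refutations of the Exponential Time Hypothesis were announced in 2026,
so we use two other hypotheses on formulas in conjunctive normal form
(CNF).  Their status is discussed in \cite{sh}.

\begin{hypothesis}[Satisfiability Hypothesis \cite{stearns}]
  For no $\varepsilon > 0$ can the satisfiability of CNF formulas of
  bit length $L$ be decided deterministically in time $O(2^{L^{1 -
      \varepsilon}})$.
  \label{h:length}
\end{hypothesis}

\begin{hypothesis}[\cite{cygan}]
  For no $\varepsilon > 0$ can the satisfiability of CNF formulas with
  $N$ variables and $M$ clauses of unbounded width be decided in time
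  $2^{(1 - \varepsilon)N} M^{O(1)}$.
  \label{h:variables}
\end{hypothesis}

\subsection{Crossings and shareable vertices}

We consider two kinds of instances.  Both have $U = 2$, $w = 1$, and
costs polynomial in $m$.

\begin{itemize}
\item Kind I has maximum degree three, $c$ crossings, and $q = 0$.
\item Kind II is planar, has maximum degree four, and asks for a
  link-disjoint pair, so $q$ counts the vertices of degree four.
\end{itemize}

\begin{theorem}
  The stated problem is NP-hard for both kinds.  Under Hypothesis
  \ref{h:length}, for every $0 < \varepsilon < 1$, no deterministic
  algorithm solves kind I in time $2^{O(c^{1 - \varepsilon})}
  m^{O(1)}$, and none solves kind II in time $2^{O(q^{1 -
      \varepsilon})} m^{O(1)}$.
  \label{t:crossings}
\end{theorem}

We obtain both kinds from one construction.

\subsubsection{Diagrams}

A \emph{bundle} is a set of curves, called \emph{lanes}, that have the
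same two ends and are otherwise disjoint.  Each lane has a nonnegative
integer cost.  A \emph{chain} is a sequence of bundles joined in
series by curves of cost zero, which leads from $s$ to $t$ and does
not intersect itself.

A \emph{diagram} consists of a red chain and a blue chain.  Apart from
$s$ and $t$, they meet only in finitely many transversal
intersections, away from the ends of bundles.  Some intersections of
lanes are declared \emph{conflicts}, and all other intersections are
\emph{free}.  A \emph{selection} picks one lane of every bundle so
that no two picked lanes meet in a conflict.  Its cost is the total
cost of the picked lanes.

\begin{lemma}
  A diagram with $k$ free intersections yields an instance of kind I
  with $c = k$, and one of kind II with $q = k$, provided its costs
  are polynomial in its size.  Both have size linear in that of the
  diagram, and their optimum is the minimal cost of a selection.
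  \label{l:diagram}
\end{lemma}

\begin{proof}
  We put vertices at $s$, $t$, the ends of bundles, and the conflicts.
  Red edges get $\AU = \{0\}$, and blue edges $\AU = \{1\}$.  The cost
  of a lane is put on one of its edges.  All other edges, including
  those added next, cost zero.

  The four edges at a conflict alternate in color.  We split that
  vertex in two, each keeping a consecutive red and blue edge, and
  join the two by a short edge with $\AU = \{0, 1\}$.  Both lanes now
  pass along this edge.  We replace each end of a bundle with a plane
  tree of maximum degree three in the color of the bundle.  If the
  free intersections stay crossings, we get kind I.  If they become
  vertices, we get kind II, and continuity prevents a path from
  turning there.

  A selection gives a disjoint pair of the same cost.  Conversely, $s$
  has one red edge and one blue edge, so one path of a solution uses
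  unit 0, and the other unit 1.  Each path traverses at least one
  whole lane of every bundle of its color, and we pick one such lane.
  The paths share no edge, so the result is a selection of no greater
  cost.
\end{proof}

\subsubsection{Encoding a formula}

In the construction below, a bundle with exponentially many lanes
stores many bits.  Its essential property is that any one of these
bits can be read with a constant number of free intersections.

\begin{lemma}
  Take a 3-CNF formula with $M$ clauses, an integer $2 \le g \le M$,
  and let $\ell = 3\lceil M/g \rceil$.  In time $2^{O(\ell)} M^{O(1)}$
  we can either find the formula unsatisfiable, or build a number $K$
  and a diagram with $O(g^2 \ell)$ free intersections that has a
  selection of cost at most $K$ exactly when the formula is
  satisfiable.  Its costs are polynomial in its size.
  \label{l:encode}
\end{lemma}

\begin{proof}
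  \textbf{Tiling.}  We split the clauses into $g$ groups of at most
  $\lceil M/g \rceil$.  An assignment to the variables of a group is
  written as $\ell$ bits, padded with zeros.  For each \emph{cell}
  $(i, j)$, $1 \le i, j \le g$, let $T_{ij}$ be the set of pairs $(a,
  a')$ where $a$ satisfies group $i$, $a'$ satisfies group $j$, and
  they agree on the common variables.  We have $|T_{ij}| \le 4^\ell$.
  If some $T_{ij}$ is empty, the formula is unsatisfiable.

  A \emph{tiling} picks an element of every $T_{ij}$ so that cells
  $(i, j)$ and $(i, j + 1)$ agree on the first string, and cells $(i,
  j)$ and $(i + 1, j)$ on the second.  We call such cells
  \emph{neighbors}.  In a tiling, cell $(i, j)$ holds $(a_i, a'_j)$
  for some strings $a_i$ and $a'_j$.  The diagonal forces $a_i =
  a'_i$, and the other cells force these assignments to be pairwise
  consistent.  Hence a tiling gives a satisfying assignment, and the
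  converse is immediate.

  \textbf{Red bundles.}  We draw horizontal red \emph{main rows},
  numbered $2, \dots, 2g$ from the top.  Between two consecutive main
  rows we draw three more rows: blue, red, and blue.

  Cell $(i, j)$ gets a \emph{cell bundle} in main row $i + j$, with
  one lane for each element of $T_{ij}$.  It spans the horizontal
  range $[i - j - 0.9, i - j + 0.9]$.  Bundles in the same row have
  disjoint ranges.  Neighbors lie in consecutive main rows and have
  overlapping ranges, and between two given rows these overlaps are
  disjoint.

  Within the overlap of two neighbors, on the red row between them, we
  put $\ell$ \emph{bit bundles} side by side, one for each bit on
  which the neighbors must agree.  A bit bundle has two lanes of cost
  zero, named 0 and 1.

  \textbf{Blue bundles.}  A \emph{test} is a bit bundle together with
  one of its two cell bundles.  For a test, we number the lanes of the
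  cell bundle $1, \dots, n$, starting from the side that faces the bit
  bundle.  Let $\psi(k) \in \{0, 1\}$ be the value of the tested bit
  in lane $k$.  We add $k$ to the cost of lane $k$.  These additions,
  over all tests, make up the costs of the cell bundles.

  On the blue row between the two bundles we put two bundles, called
  \emph{probes}, one for each $\theta \in \{0, 1\}$; see
  Fig.~\ref{f:probe}.  Probe $\theta$ has these lanes:

  \begin{itemize}
  \item Nested \emph{arches} $1, \dots, n$.  Arch $k$ goes across
    lanes $1, \dots, k - 1$ of the cell bundle and comes back.  All
    these intersections are conflicts.  It costs $n - k + [\psi(k) \ne
      \theta]$, where the bracket is 1 if the condition holds, and 0
    otherwise.
  \item A \emph{bypass} of cost zero, which goes across both lanes of
    the bit bundle and comes back.  Its two intersections with lane
    $\theta$ are conflicts, and the other two are free.
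  \end{itemize}

  We draw the probes narrow, inside the range of their bit bundle, so
  that all probes of the diagram have pairwise disjoint ranges.  Then
  no two of them meet.

  \textbf{Chains.}  We add an empty blue row at the bottom.  The rows
  now alternate in color, with an odd number $4g - 3$ of each.  We
  join the left ends of the top two rows at $s$, and the right ends of
  the bottom two at $t$.  We join consecutive red rows alternately on
  the right and on the left, starting on the right, and do the same
  with the blue rows.  Each of the $4g - 4$ turns adds one free
  intersection.

  There are $2g(g - 1)\ell$ bit bundles, each with four probes.  A
  probe has two free intersections and $O(16^\ell)$ conflicts.  This
  gives the claimed bounds.

  \textbf{Cost.}  Fix any lanes in the red bundles.  The probes can
  then be optimized independently.  Consider a test whose cell bundle
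  uses lane $k$, and whose bit bundle uses lane $\theta$.

  Probe $1 - \theta$ can use its bypass at no cost.  Probe $\theta$
  cannot, and its usable lanes are exactly the arches $1, \dots, k$.
  Arch $k$ is a cheapest of them, because it costs at most $n - k +
  1$, and the others cost at least that.  With the $k$ added to the
  red lane, the test contributes
  \begin{equation*}
    k + (n - k) + [\psi(k) \ne \theta] = n + [\psi(k) \ne \theta].
  \end{equation*}
  Let $K$ be the sum of $n$ over all tests.  A selection of cost at
  most $K$ exists exactly when the red lanes can be picked so that
  every bit bundle agrees with both of its cells, that is, when a
  tiling exists.
\end{proof}

\begin{figure}
  \centering
  \begin{tikzpicture}[font = \footnotesize]
    \foreach \y/\k in {1.0/1, 1.4/2, 1.8/3}
      \draw (0.3, \y) -- (5.7, \y) node[right] {cell lane \k};
    \foreach \y/\k in {-0.1/0, -0.5/1}
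      \draw (0.3, \y) -- (5.7, \y) node[right] {bit lane \k};
    \begin{scope}[densely dashed, thick]
      \draw (0.3, 0.4) -- (1, 0.4) (5, 0.4) -- (5.7, 0.4);
      \draw (1, 0.4) -- (2.4, 0.75) -- (3.6, 0.75) -- (5, 0.4);
      \draw (1, 0.4) -- (2.2, 1.2) -- (3.8, 1.2) -- (5, 0.4);
      \draw (1, 0.4) -- (1.6, 1.6) -- (4.4, 1.6) -- (5, 0.4);
      \draw (1, 0.4) -- (2.2, -0.8) -- (3.8, -0.8) -- (5, 0.4);
    \end{scope}
    \node at (3, -1.05) {bypass};
    \foreach \x/\y in {1.9/1.0, 4.1/1.0, 1.3/1.0, 4.7/1.0,
      1.5/1.4, 4.5/1.4, 1.5/-0.1, 4.5/-0.1}
      \fill (\x, \y) circle (2pt);
  \end{tikzpicture}
  \caption{Probe $0$ for $n = 3$.  Red lanes are solid, blue lanes are
    dashed, and dots mark the conflicts.}
  \label{f:probe}
\end{figure}

\begin{proof}[Proof of Theorem \ref{t:crossings}]
  We combine Lemmas \ref{l:diagram} and \ref{l:encode}.  With $g = M$
  we have $\ell = 3$, so the reduction is polynomial, and both kinds
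  are NP-hard.

  With $g = \lceil M^\varepsilon \rceil$ we have $\ell = O(M^{1 -
    \varepsilon})$.  The instance is built in time $2^{O(M^{1 -
      \varepsilon})}$, and its $c$ or $q$ is $O(M^{1 + \varepsilon})$.
  Either of the excluded algorithms would decide the formula in time
  $2^{O(M^{1 - \varepsilon^2})}$.  A CNF formula of length $L$
  converts to an equisatisfiable 3-CNF formula with $M = O(L)$
  clauses, and so it would be decided in time $O(2^{L^{1 -
      \varepsilon^2/2}})$, contrary to Hypothesis \ref{h:length}.
\end{proof}

\subsection{Units}

Algorithm \ref{a:main} tries all pairs of RIs.  One could hope to
prune most of them, as the generic Dijkstra algorithm prunes labels,
but in the worst case that is unlikely.

\begin{theorem}
  Under Hypothesis \ref{h:variables}, for every $0 < \varepsilon < 1$,
  the stated problem cannot be solved in time $U^{2 - \varepsilon}
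  m^{O(1)}$, even for planar networks of maximum degree three with
  unit costs and $w = 1$.
\end{theorem}

\begin{proof}
  Take a CNF formula with $M$ clauses and an even number $N$ of
  variables.  We create a red unit for every assignment to the first
  half of the variables, and a blue unit for every assignment to the
  second half.  Thus $U = 2^{N/2 + 1}$.

  We draw a red chain above a blue chain, each with one bundle of two
  lanes per clause.  The outer lane of a bundle offers those units of
  its color that satisfy the clause.  The inner lane offers all units
  of its color.  The two inner lanes of a clause have three edges each
  and share the middle one, which offers all units.  The edges that
  join the bundles to one another and to $s$ and $t$ offer all units
  of their color.  The network is planar, has maximum degree three,
  and has $O(M)$ edges.

  One path of a solution leaves $s$ with a red unit, the other with a
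  blue unit, and each stays in its chain.  They can be disjoint
  exactly when, for every clause, at least one of them can take the
  outer lane.  That holds exactly when the two units together satisfy
  the formula.  The excluded algorithm would therefore decide
  satisfiability in time $2^{(1 - \varepsilon/2)N} M^{O(1)}$.
\end{proof}

\section{Conclusion}

In undirected networks with unlimited path length, dedicated path
protection under the continuity and contiguity constraints can be
solved exactly, in time that is exponential only in the number of
crossings and shareable vertices.  Under the two stated hypotheses,
neither the power of these parameters in the exponent nor the power of
$U$ can be reduced.

The results also separate the two usual kinds of protection.  Without
the resource constraints, the Suurballe algorithm handles both.  With
them, in planar networks, node-disjoint protection is polynomial, and
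link-disjoint protection is NP-hard.

The checkerboard orientation reverses parts of paths, and it has only
two colors.  Our proof therefore does not cover directed networks with
crossings, or three or more paths.  We have not evaluated the
algorithm by simulation, and the bases 5 and 3 may well be improvable.

\begin{thebibliography}{99}

\bibitem{suurballe} J.~W. Suurballe, ``Disjoint paths in a network,''
  \emph{Networks}, vol.~4, 1974.

\bibitem{generic} I.~Szcześniak, B.~Woźna-Szcześniak, and
  I.~Olszewski, ``Generic Dijkstra,'' arXiv:2204.13547.

\bibitem{andersen} R.~Andersen, F.~Chung, A.~Sen, and G.~Xue, ``On
  disjoint path pairs with wavelength continuity constraint in WDM
  networks,'' in \emph{IEEE INFOCOM}, 2004.

\bibitem{ddpp} I.~Szcześniak, I.~Olszewski, and B.~Woźna-Szcześniak,
  ``Towards an efficient and exact algorithm for dynamic dedicated
  path protection,'' \emph{Entropy}, vol.~23, 2021.

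\bibitem{tractable} I.~Szcześniak, I.~Olszewski, and
  B.~Woźna-Szcześniak, ``Is dynamic dedicated path protection
  tractable?'' arXiv:2310.14941.

\bibitem{itai} A.~Itai, Y.~Perl, and Y.~Shiloach, ``The complexity of
  finding maximum disjoint paths with length constraints,''
  \emph{Networks}, vol.~12, 1982.

\bibitem{li} C.-L. Li, S.~T. McCormick, and D.~Simchi-Levi, ``Finding
  disjoint paths with different path-costs: complexity and
  algorithms,'' \emph{Networks}, vol.~22, 1992.

\bibitem{twoface} É.~Colin de Verdière and A.~Schrijver, ``Shortest
  vertex-disjoint two-face paths in planar graphs,'' \emph{ACM Trans.
  Algorithms}, vol.~7, 2011.

\bibitem{zhao} J.~Zhao and M.~Xiao, ``Algorithms for minimum-sum
  disjoint paths in undirected graphs,'' arXiv:2612.20867.

\bibitem{guo} L.~Guo and H.~Shen, ``On finding Min-Min disjoint
  paths,'' \emph{Algorithmica}, vol.~66, 2013.

\bibitem{schrijver} A.~Schrijver, ``Finding $k$ disjoint paths in a
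  directed planar graph,'' \emph{SIAM J. Comput.}, vol.~23, 1994.

\bibitem{hassin} R.~Hassin, ``Maximum flow in $(s, t)$ planar
  networks,'' \emph{Inform. Process. Lett.}, vol.~13, 1981.

\bibitem{khuller} S.~Khuller, J.~Naor, and P.~Klein, ``The lattice
  structure of flow in planar graphs,'' \emph{SIAM J. Discrete Math.},
  vol.~6, 1993.

\bibitem{kaplan} H.~Kaplan and Y.~Nussbaum, ``Min-cost flow duality in
  planar networks,'' arXiv:1306.6728.

\bibitem{dateline} E.~Bérczi-Kovács, P.~Gyimesi, B.~Vass, and
  J.~Tapolcai, ``DateLine: efficient algorithm for computing region
  disjoint paths in backbone networks,'' \emph{IEEE J. Sel. Areas
  Commun.}, vol.~43, 2025.

\bibitem{surfaces} K.~Li, X.~Wu, D.~Z. Chen, and M.~Sonka, ``Optimal
  surface segmentation in volumetric images: a graph-theoretic
  approach,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~28,
  2006.

\bibitem{ahuja} R.~K. Ahuja, D.~S. Hochbaum, and J.~B. Orlin,
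  ``Solving the convex cost integer dual network flow problem,''
  \emph{Management Science}, vol.~49, 2003.

\bibitem{marx} D.~Marx, ``On the optimality of planar and geometric
  approximation schemes,'' in \emph{FOCS}, 2007.

\bibitem{mpp} D.~Marx, M.~Pilipczuk, and M.~Pilipczuk, ``On
  subexponential parameterized algorithms for Steiner tree and
  directed subset TSP on planar graphs,'' in \emph{FOCS}, 2018.

\bibitem{williams} R.~Williams, ``A new algorithm for optimal
  2-constraint satisfaction and its implications,'' \emph{Theoret.
  Comput. Sci.}, vol.~348, 2005.

\bibitem{grohe} M.~Grohe, ``Computing crossing numbers in quadratic
  time,'' \emph{J. Comput. System Sci.}, vol.~68, 2004.

\bibitem{mcf} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng,
  M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford, ``A deterministic
  almost-linear time algorithm for minimum-cost flow,'' in
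  \emph{FOCS}, 2023, arXiv:2309.16629.

\bibitem{sh} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei,
  T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch, ``ETH is dead, long live
  SH,'' arXiv:2611.02650.

\bibitem{stearns} R.~E. Stearns and H.~B. Hunt III, ``Power indices
  and easier hard problems,'' \emph{Math. Systems Theory}, vol.~23,
  1990.

\bibitem{cygan} M.~Cygan et al., ``On problems as hard as CNF-SAT,''
  \emph{ACM Trans. Algorithms}, vol.~12, 2016.

\end{thebibliography}

\end{document}
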